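\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{clrscode3e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\setlist[enumerate,1]{label={\rm(\roman*)},leftmargin=2em}

\def\e{\varepsilon}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title[Huang's test for the spectral expansion]{A short proof of Huang's test for the spectral expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $X$ be a connected $(q+1)$-regular graph with eigenvalues $\lambda_1>\lambda_2\geq\cdots\geq\lambda_n$, where $q\geq 1$ and $n\geq 2$, and put
$$
\mu(X)=q^{-\frac12}\max_{2\leq i\leq n}|\lambda_i|.
$$
H.-W. Huang related $\mu(X)$ to the numbers of geodesic cycles of $X$. He deduced an algorithm which, given $\e>0$, uses $O(n^\omega\log\log_{1+\e}n)$ arithmetic operations and either certifies that $\mu(X)\leq 2+\e$, or certifies that $\mu(X)>2$ and estimates $\mu(X)$. Here $\omega$ is an exponent for matrix multiplication. We give a short self-contained proof of these results, with the same spectral bounds. It rests on the cyclic invariance of the trace and the convexity of $x^k$, and needs no zeta function, Chebyshev polynomials or dynamic programming.
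\end{abstract}

\maketitle

\section{Introduction}

We first fix notation. The letter $X$ denotes a connected $(q+1)$-regular undirected graph on $n$ vertices, where $q\geq 1$ and $n\geq 2$. Loops and multiple edges are allowed. Every edge, even a loop, gives two distinct opposite {\it oriented edges} $e$ and $\bar e$. The $(x,y)$-entry of the adjacency matrix $A$ counts the oriented edges from $x$ to $y$, and the eigenvalues of $A$ are
$$
q+1=\lambda_1>\lambda_2\geq\cdots\geq\lambda_n.
$$
Running time means the number of operations on real numbers, as it does implicitly in \cite{Huang:algorithm}. These are arithmetic operations and comparisons, together with a bounded number of logarithms, roots and roundings. The default base of $\log$ is $2$, and a factor $\log x$ in a running time is read as $\max\{1,\log x\}$. We fix any $\omega\geq 2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ time; for example $\omega=2.3729$ will do \cite{LeGall}.

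The {\it spectral expansion} of $X$ equals $q+1-q^{\frac12}\mu(X)$, where
$$
\mu(X)=q^{-\frac12}\max_{2\leq i\leq n}|\lambda_i|.
$$
See \cite{HLW} for its role in the theory of expanders. For fixed $q$ and $n\to\infty$, the Alon--Boppana bound gives $\mu(X)\geq 2-o(1)$ \cite{Nilli}. It is therefore of interest to recognize quickly the graphs for which $\mu(X)$ is not much larger than $2$.

Huang \cite{Huang:algorithm} approached this question by counting cycles. A {\it geodesic cycle} of length $k\geq 1$ is a sequence $(e_1,\ldots,e_k)$ of oriented edges such that, for all $i$ modulo $k$, the edge $e_{i+1}$ starts where $e_i$ ends and differs from $\bar e_i$. Write $N_k$ for the number of these sequences. Put $\delta_k=1$ for even $k$ and $\delta_k=0$ for odd $k$, and set
\begin{gather}\label{Hk}
H_k=2(n-1)+q^{\frac k2}+q^{-\frac k2}-q^{-\frac k2}\bigl(N_k-n(q-1)\delta_k\bigr).
\end{gather}
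Huang showed that the signs of the $H_k$ bound $\mu(X)$, and that their growth determines $\mu(X)$ when $\mu(X)>2$. This leads to an algorithm which, in $O(n^\omega\log\log_{1+\e}n)$ time, either certifies that $\mu(X)\leq 2+\e$, or certifies that $\mu(X)>2$ and estimates it. These results are Theorems \ref{thm:criterion} and \ref{thm:main} below.

The proof in \cite{Huang:algorithm} has three substantial ingredients, and we dispense with each of them.
\begin{enumerate}
\item The determinant formula for the Ihara zeta function \cite{Bass,Ihara} is quoted, and its logarithmic derivative is expanded in Chebyshev polynomials. We obtain $N_k$ directly from the cyclic invariance of the trace.

\item The Chebyshev polynomials are evaluated by a dynamic program, whose verification takes an indexing lemma and two loop invariants. We take a power of one $2n\times 2n$ matrix, at the price of a constant factor in the running time.

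\item The bound on $\mu(X)$ is imported from \cite[Proposition 4.7]{Huang:criterion}, where it is derived from a binomial expansion of the Chebyshev polynomials and a suitably chosen auxiliary parameter. We get the same bound by comparing two increments of $x^k$.
\end{enumerate}

Several of our tools come from earlier work. The incidence identities (\ref{incidence}) are standard in matrix proofs of the determinant formula; see \cite{Bass,FZ,Kempton,ST}. The $2n\times 2n$ matrix is well known \cite{Krzakala}, and Glover and Kempton \cite[\S4]{GK} intertwine it with the directed edge matrix by the matrix $U$ used below. Theorem \ref{thm:Nk} is equivalent to Ihara's formula. Its Chebyshev form was also proved by Rangarajan \cite{Rangarajan}, who sorts closed walks by the lengths of their tails. Our Lemma \ref{lem:trace} is a trace counterpart of the matrix determinant lemma in Kempton's proof \cite{Kempton}; it requires no inverses, power series or eigenspaces. Lemma \ref{lem:Hk}, the easy half of Theorem \ref{thm:criterion}(ii) and the limit argument for Theorem \ref{thm:criterion}(iii) follow Huang.

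We do not claim a new running time. Indeed, if only an approximation to $\mu(X)$ is wanted, the same time is achieved by the folklore trace method, which takes the $k$th root of $\tr(A^k)-(q+1)^k$ for a large even $k$. That method does not give the statements about $H_k$ on which Huang's algorithm is based.

In \S\ref{s:compute} we express $N_k$ and $H_k$ through the trace of a matrix power. In \S\ref{s:connection} we prove the criterion for $\mu(X)$. In \S\ref{s:algorithm} we analyze the algorithm, and add an estimate of $\mu(X)$ whose relative error is bounded independently of $X$.

\section{Computing $N_k$ and $H_k$ from one matrix power}\label{s:compute}

We begin with an extension of the identity $\tr((UV)^k)=\tr((VU)^k)$.

\begin{lem}\label{lem:trace}
Let $U,V,R,R'$ be real matrices of sizes $m\times r$, $r\times m$, $m\times m$, $r\times r$ respectively. If $RU=UR'$, then for every integer $k\geq 1$,
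$$
\tr\bigl((UV-R)^k-(-R)^k\bigr)=\tr\bigl((VU-R')^k-(-R')^k\bigr).
$$
\end{lem}

\begin{proof}
The two sides are the sums of $\tr w(UV,-R)$ and of $\tr w(VU,-R')$ over the words $w(x,y)$ of length $k$ that contain the letter $x$. We show that corresponding terms agree. Rotating $w$ changes neither trace, so we may assume that $w=vx$ for some word $v$. Since $(UV)U=U(VU)$ and $RU=UR'$, we have $v(UV,-R)\,U=U\,v(VU,-R')$. Hence
\[
\tr\bigl(v(UV,-R)\,UV\bigr)
=\tr\bigl(U\,v(VU,-R')\,V\bigr)
=\tr\bigl(v(VU,-R')\,VU\bigr).
\qedhere
\]
\end{proof}

Define
$$
B=\begin{pmatrix}A&qI_n\\-I_n&0\end{pmatrix}.
$$

\begin{thm}\label{thm:Nk}
For every integer $k\geq 1$ we have $N_k=\tr(B^k)+n(q-1)\delta_k$.
\end{thm}

\begin{proof}
Let $S$ and $E$ be the $(0,1)$-matrices, with rows indexed by oriented edges and columns by vertices, in which $S_{ex}=1$ means that $e$ starts at $x$ and $E_{ex}=1$ means that $e$ ends at $x$. Let $R$ be the permutation matrix of $e\mapsto\bar e$. By these definitions,
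\begin{gather}\label{incidence}
S^{\top}E=A,\qquad S^{\top}S=(q+1)I_n,\qquad RE=S,\qquad RS=E.
\end{gather}
The $(e,f)$-entry of the {\it directed edge matrix} $W=ES^{\top}-R$ is $1$ if $f$ starts where $e$ ends and $f\neq\bar e$, and is $0$ otherwise. Thus $N_k=\tr(W^k)$. Put
$$
U=\begin{pmatrix}E&S\end{pmatrix},\qquad
V=\begin{pmatrix}S^{\top}\\0\end{pmatrix},\qquad
R'=\begin{pmatrix}0&I_n\\I_n&0\end{pmatrix}.
$$
Then $UV-R=W$, while (\ref{incidence}) gives $VU-R'=B$ and $RU=UR'$. By Lemma \ref{lem:trace},
$$
N_k-\tr(B^k)=\tr\bigl((-R)^k\bigr)-\tr\bigl((-R')^k\bigr).
$$
The matrices $R$ and $R'$ represent involutions without fixed points on $n(q+1)$ and $2n$ elements respectively. So the right-hand side is $0$ for odd $k$, and is $n(q+1)-2n=n(q-1)$ for even $k$.
\end{proof}

In view of Theorem \ref{thm:Nk}, the definition (\ref{Hk}) becomes
\begin{gather}\label{HkB}
H_k=2(n-1)+q^{\frac k2}+q^{-\frac k2}-q^{-\frac k2}\tr(B^k).
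\end{gather}

\begin{thm}\label{thm:time}
Given $A$ and an integer $k\geq 1$, one can compute $N_k$ and $H_k$ in $O(n^\omega\log k)$ time.
\end{thm}

\begin{proof}
Read off $q$ from a row sum of $A$. Repeated squaring yields $B^k$ with at most $2\lfloor\log k\rfloor$ products of $2n\times 2n$ matrices, and yields $(q^{\frac12})^k$ with as many products of scalars. Now apply Theorem \ref{thm:Nk} and (\ref{HkB}).
\end{proof}

\section{From the numbers $H_k$ to $\mu(X)$}\label{s:connection}

For $1\leq i\leq n$ choose a complex number $\alpha_i$ with
$$
\alpha_i+\alpha_i^{-1}=q^{-\frac12}\lambda_i,\qquad |\alpha_i|\geq 1.
$$
In particular $\alpha_1=q^{\frac12}$. By the quadratic formula, $|\alpha_i|=1$ if $|\lambda_i|\leq 2q^{\frac12}$, and otherwise $\alpha_i$ is real with $|\alpha_i|>1$.

\begin{lem}\label{lem:Hk}
For every integer $k\geq 1$,
\begin{gather}\label{Hksum}
H_k=\sum_{i=2}^n\bigl(2-\alpha_i^k-\alpha_i^{-k}\bigr).
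\end{gather}
\end{lem}

\begin{proof}
Diagonalizing $A$ shows that $B$ is similar to the direct sum of the matrices $\left(\begin{smallmatrix}\lambda_i&q\\-1&0\end{smallmatrix}\right)$. The $i$th of these has trace $\lambda_i$ and determinant $q$, so its eigenvalues are $q^{\frac12}\alpha_i^{\pm1}$. Hence $q^{-\frac k2}\tr(B^k)=\sum_{i=1}^n(\alpha_i^k+\alpha_i^{-k})$. In (\ref{HkB}) the term with $i=1$ cancels $q^{\frac k2}+q^{-\frac k2}$.
\end{proof}

We can now prove Huang's criterion \cite[Theorem 3.4]{Huang:algorithm}.

\begin{thm}\label{thm:criterion}
The numbers $H_k$ have the following properties.
\begin{enumerate}
\item If $k\geq 2$ is even and $H_k\geq 0$, then $\mu(X)\leq 1+\sqrt[k]{4n-7}$.

\item We have $\mu(X)\leq 2$ exactly when $H_k\geq 0$ for every $k\geq 1$.

\item If $\mu(X)>2$, then $H_{2k}<0$ for all large $k$, and
$$
\lim_{k\to\infty}\left(\sqrt{\frac{H_{2k+2}}{H_{2k}}}+\sqrt{\frac{H_{2k}}{H_{2k+2}}}\right)=\mu(X).
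$$
\end{enumerate}
\end{thm}

\begin{proof}
Write $\mu=\mu(X)$. A term of (\ref{Hksum}) with $|\alpha_i|=1$ lies in $[0,4]$, and any other term is negative when $k$ is even. If $\mu\leq 2$, all terms are of the first kind, so $H_k\geq 0$ for every $k$. Since $4n-7\geq 1$, the theorem holds in this case.

Suppose that $\mu>2$, and put $\beta=\max_{2\leq i\leq n}|\alpha_i|>1$. As $x+x^{-1}$ increases on $[1,\infty)$, we have $\mu=\beta+\beta^{-1}$. Let $k$ be even. One term of (\ref{Hksum}) equals $2-\beta^k-\beta^{-k}$ and the other $n-2$ terms are at most $4$. Thus
\begin{gather}\label{upper}
H_k\leq 4n-6-\beta^k-\beta^{-k}.
\end{gather}
The intervals $[\beta^{-1},1]$ and $[\mu-1,\beta]$ have equal length, and the second lies to the right of the first. The convexity of $x^k$ therefore gives
$$
1-\beta^{-k}\leq\beta^k-(\mu-1)^k.
$$
Together with (\ref{upper}) this yields $H_k\leq 4n-7-(\mu-1)^k$, which proves (i).

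Finally, (\ref{Hksum}) shows that $\beta^{-2k}H_{2k}\to-c$ as $k\to\infty$, where $c\geq 1$ counts the indices $i\geq 2$ with $|\alpha_i|=\beta$. Hence $H_{2k}<0$ for all large $k$, and $H_{2k+2}/H_{2k}\to\beta^2$. This completes (ii) and proves (iii).
\end{proof}

\section{The algorithm for $\mu(X)$}\label{s:algorithm}

The procedure below takes the matrix $A$ and a real number $\e>0$. For $n\geq 3$ its output is identical to that of the procedure in \cite[\S4]{Huang:algorithm}. The maximum in the first line only serves to avoid $k=0$ when $n=2$.

\begin{codebox}
\Procname{$\proc{SpectralExpansion}(A,\e)$}
\li $k\gets 2\left\lceil\frac12\log_{1+\e}\max\{4n-7,2\}\right\rceil$ \label{SE:k}
\li compute $H_k$ and $H_{k+2}$ as in Theorem \ref{thm:time} \label{SE:H}
\li \If $\max\{H_k,H_{k+2}\}\geq 0$
\li \Then \Return \const{true} \label{SE:true}
    \End
\li print the estimate $\lambda\gets\sqrt{H_{k+2}/H_k}+\sqrt{H_k/H_{k+2}}$ \label{SE:estimate}
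\li \Return the truth value of $\lambda\leq 2+\e$ \label{SE:last}
\end{codebox}

The next theorem consists of \cite[Theorem 4.1]{Huang:algorithm} and an explicit statement of what the output guarantees.

\begin{thm}\label{thm:main}
The running time of $\proc{SpectralExpansion}(A,\e)$ is $O(n^\omega\log\log_{1+\e}n)$. Moreover:
\begin{enumerate}
\item If it stops at line \ref{SE:true}, then $\mu(X)\leq 2+\e$.

\item If it reaches line \ref{SE:estimate}, then $\mu(X)>2$.

\item For fixed $X$ with $\mu(X)>2$, it reaches line \ref{SE:estimate} for all sufficiently small $\e$, and $\lambda\to\mu(X)$ as $\e\to 0$.
\end{enumerate}
In particular, for each fixed $X$ and all sufficiently small $\e$, it returns $\const{true}$ exactly when $\mu(X)\leq 2+\e$.
\end{thm}

\begin{proof}
Since $\max\{4n-7,2\}\leq n^2$, we have $k\leq 2+2\log_{1+\e}n$. By Theorem \ref{thm:time}, line \ref{SE:H} runs within the stated time, and the remaining lines use a bounded number of operations.

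Line \ref{SE:k} makes $k$ a positive even integer with $4n-7\leq(1+\e)^k\leq(1+\e)^{k+2}$, and $k\to\infty$ as $\e\to 0$. So (i), (ii) and (iii) follow from the corresponding parts of Theorem \ref{thm:criterion}.

If $\mu(X)\leq 2$, the answer is $\const{true}$ by (ii). If $\mu(X)>2$, then by (iii) both $\lambda$ and $\mu(X)$ exceed $2+\e$ for small $\e$, and the answer is $\const{false}$.
\end{proof}

This completes the proof of Huang's results. We close with a remark on the estimate $\lambda$. Theorem \ref{thm:main} does not bound its error for a given $\e$, and Huang points out that the answer at line \ref{SE:last} may be wrong if $\e$ is not small enough. The inequality (\ref{upper}) supplies another estimate, which costs $O(1)$ further operations and does have an error bound.

\begin{thm}\label{thm:error}
Suppose that $\proc{SpectralExpansion}(A,\e)$ reaches line \ref{SE:estimate}, and put $\gamma=\sqrt[k]{4n-6-H_k}$. Then
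$$
\mu(X)\leq\gamma+\gamma^{-1}\leq(1+\e)^2\mu(X).
$$
\end{thm}

\begin{proof}
Here $\mu(X)>2$, so $\mu(X)=\beta+\beta^{-1}$ with $\beta>1$ as in \S\ref{s:connection}. By (\ref{upper}) we have $\gamma\geq\beta$, which gives the first inequality. Every term of (\ref{Hksum}) is at least $1-\beta^k$, so
$$
\gamma^k\leq 4n-6+(n-1)(\beta^k-1)\leq(4n-6)\beta^k.
$$
Also $4n-6\leq(\max\{4n-7,2\})^2\leq(1+\e)^{2k}$. Hence $\gamma\leq(1+\e)^2\beta$. Since $\gamma^{-1}\leq\beta^{-1}$, the second inequality follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bass}
H. Bass, \emph{The Ihara--Selberg zeta function of a tree lattice}, International Journal of Mathematics \textbf{3} (1992), 717--797.

\bibitem{FZ}
D. Foata and D. Zeilberger, \emph{A combinatorial proof of Bass's evaluations of the Ihara--Selberg zeta function for graphs}, Transactions of the American Mathematical Society \textbf{351} (1999), 2257--2274.

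\bibitem{GK}
C. Glover and M. Kempton, \emph{Spectral properties of the non-backtracking matrix of a graph}, arXiv:2011.09385 (2020).

\bibitem{HLW}
S. Hoory, N. Linial, and A. Wigderson, \emph{Expander graphs and their applications}, Bulletin of the American Mathematical Society \textbf{43} (2006), 439--561.

\bibitem{Huang:algorithm}
H.-W. Huang, \emph{An algorithm to evaluate the spectral expansion}, arXiv:1912.11444 (2019).

\bibitem{Huang:criterion}
H.-W. Huang, \emph{Ihara zeta function, coefficients of Maclaurin series, and Ramanujan graphs}, International Journal of Mathematics \textbf{31} (2020), 2050082; arXiv:1905.13485.

\bibitem{Ihara}
Y. Ihara, \emph{On discrete subgroups of the two by two projective linear group over $p$-adic fields}, Journal of the Mathematical Society of Japan \textbf{18} (1966), 219--235.

\bibitem{Kempton}
M. Kempton, \emph{Non-backtracking random walks and a weighted Ihara's theorem}, arXiv:1603.05553 (2016).

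\bibitem{Krzakala}
F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a, and P. Zhang, \emph{Spectral redemption in clustering sparse networks}, Proceedings of the National Academy of Sciences \textbf{110} (2013), 20935--20940.

\bibitem{LeGall}
F. Le Gall, \emph{Powers of tensors and fast matrix multiplication}, Proceedings of the 39th International Symposium on Symbolic and Algebraic Computation (2014), 296--303.

\bibitem{Nilli}
A. Nilli, \emph{On the second eigenvalue of a graph}, Discrete Mathematics \textbf{91} (1991), 207--210.

\bibitem{Rangarajan}
B. Rangarajan, \emph{A combinatorial proof of Bass's determinant formula for the zeta function of regular graphs}, arXiv:1706.00851 (2017).

\bibitem{ST}
H. M. Stark and A. A. Terras, \emph{Zeta functions of finite graphs and coverings}, Advances in Mathematics \textbf{121} (1996), 124--165.

\end{thebibliography}

\end{document}
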